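\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.15cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[assumption]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\co}{\operatorname{co}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
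\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{\bfseries Exact Complexity of Smoothing-Majorization Methods\\
for Nonconvex Finite Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the smoothing function affects the worst-case
complexity of majorization-preconditioned methods for nonconvex finite minimax
problems. For a class of smoothings whose majorization metrics all agree within
a factor of two, the number of iterations needed to reach criticality \(\eps\),
with the best fixed smoothing parameter, is \(\Theta(\eps^{-3}/w(\eps))\), where
\(w\) is an explicit function of the tail of the smoothing. The order is
\(\eps^{-3}\) for Huber smoothing, \(\eps^{-3}/\log(1/\eps)\) for softplus
smoothing, and \(\eps^{-5/2}\) for hyperbolic smoothing, for which the known
bound was \(O(\eps^{-3})\). The lower bound holds in fixed dimension and for
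every curvature response in Zhao's three-term conjugate-gradient framework.
Replacing \(\sqrt{r^2+\tau^2}\) by \(|r|+\tau\) in the weights gives the optimal
order \(\eps^{-2}\), with one linear system per iteration and no nondegeneracy
assumption. A smoothing in the class attains this order if and only if its
approximation error grows logarithmically; in particular, no uniform
approximation does.
\end{abstract}

\section{Introduction}

Let \(f_1,\ldots,f_m\) be smooth and possibly nonconvex. Our subject is the cost
of finding an approximately stationary point of
\begin{equation}
\min_{x\in\R^n}f(x),\qquad f(x):=\max_{1\le i\le m}f_i(x),
\label{eq:minimax}
\end{equation}
by smoothing the maximum and descending in the metric of a quadratic majorant.

Exponential \cite{Xu,PRW} and hyperbolic \cite{Bagirov} smoothing are standard
tools for \eqref{eq:minimax}. Zhao \cite{Zhao} recently constructed a matrix
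\(P_k\) that globally majorizes the hyperbolic model with parameter \(\tau\), and
used it to precondition a three-term conjugate-gradient direction containing a
free vector \(b_k\), the curvature response. The Armijo step of that method is
bounded below independently of \(\tau\). Its iteration bound is nevertheless
\(O(\tau^{-1}\eps^{-2})\) \cite[Corollary~7.4]{Zhao}. Accuracy \(\eps\) in
\eqref{eq:minimax} requires \(\tau=O(\eps)\), so the guarantee is
\(O(\eps^{-3})\), the same as for unpreconditioned gradient descent.

The matrix \(P_k\) is of reweighted least-squares type, with weight
\(1/\sqrt{r^2+\tau^2}\) on a residual \(r\), as in \cite{DDFG,Beck}. Other common
weights are \(1/\max\{|r|,\tau\}\), which belongs to the Huber function
\cite{KMS}, \(\tanh(r/\tau)/r\), which belongs to the softplus function
\cite{JJ}, and \(1/(|r|+\tau)\), which belongs to the Fair function
\cite{Fair,HL}. De Leeuw and Lange \cite{dLL} give the general theory of these
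scalar majorants. Rates for reweighted least squares are known for convex
problems \cite{Beck} and under recovery assumptions \cite{DDFG,KMS}. Smoothings
are usually compared through their largest curvature and their uniform error
\cite{BT,SG}. By those criteria the hyperbolic, Huber and softplus functions
differ only in constants, and the Fair function is inferior because its error is
unbounded.

For other methods, Cartis, Gould and Toint \cite{CGT11} proved an
\(O(\eps^{-2})\) bound in the criticality measure used below, with a nonsmooth
convex subproblem at each iteration; see also \cite{DP}. In unrestricted
dimension this order is optimal already for one smooth function \cite{CDHS}.
Zhang, Xiao, Sun and Luo \cite{ZXSL} obtain \(O(\eps^{-2})\) by gradient
descent--ascent under a strict complementarity assumption. Without it, Li,
Nagarajan, Pan and Zhang \cite{LNPZ} obtain \(O(\eps^{-3})\) with one loop and
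\(\widetilde O(\eps^{-5/2})\) with two, for the related notion of game
stationarity. There are also complexity theories for barrier methods
\cite{HLY,HY} and regularized Gauss--Newton methods \cite{SJD}, which rely on
local models. Thus neither the weights nor the order \(\eps^{-2}\) is new in
itself.

We ask which ingredient of the framework of \cite{Zhao} determines its true
complexity: the metric, the three-term direction, or the hyperbola. The four
weights above agree within a factor of two, so one would expect the hyperbola to
be immaterial. In fact its tail fixes the exponent, and no choice of curvature
response can change that exponent.

Our results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item We attach a width function \(w\) to each smoothing and show that \(\tau\)
may be replaced by \(\tau w(\eps)\) in the iteration bound
(Corollary~\ref{cor:upper}). For the algorithm of \cite{Zhao}, with only its
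stopping test changed, this improves \(O(\eps^{-3})\) to \(O(\eps^{-5/2})\).
\item We prove a matching lower bound with \(m\) and \(n\) independent of
\(\eps\). It holds even if the curvature responses are chosen with complete
knowledge of the problem (Theorem~\ref{thm:lower}).
\item The exact order is therefore \(\eps^{-3}/w(\eps)\)
(Theorem~\ref{thm:main}). We characterize the smoothings for which it is
\(\eps^{-2}\). The Fair function is one of them, and none has bounded error
(Corollary~\ref{cor:optimal}).
\item For fixed \(\eps\), the default algorithm of \cite{Zhao} needs
\(\Theta(1/\tau)\) iterations in the worst case, in spite of its uniform Armijo
step (Proposition~\ref{prop:small}).
\end{enumerate}

Section~\ref{sec:prelim} defines the smoothings and the methods.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds,
and Section~\ref{sec:exact} combines them. Section~\ref{sec:small} treats very
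small smoothing parameters.

\section{Smoothing profiles and the majorization metric}
\label{sec:prelim}

Unmarked norms are Euclidean, \(\norm d_P^2=d^TPd\), and \(\Sigma_m\) is the unit
simplex. We use the criticality measure of \cite{CGT11},
\begin{equation}
\begin{aligned}
\Psi(x)&:=f(x)-\min_{\norm p\le1}\max_i\{f_i(x)+\nabla f_i(x)^Tp\}\\
&\phantom{:}=\min_{\lambda\in\Sigma_m}
\Bigl\{\sum_i\lambda_i\bigl(f(x)-f_i(x)\bigr)
+\Bigl\lVert\sum_i\lambda_i\nabla f_i(x)\Bigr\rVert\Bigr\}.
\end{aligned}
\label{eq:Psi}
\end{equation}
The second expression follows from the minimax theorem. It shows that \(\Psi\)
vanishes exactly at the Clarke-stationary points.

\begin{assumption}[Problem data]
\label{ass:data}
There are \(m\ge2\) components. Each \(\nabla f_i\) is \(L_i\)-Lipschitz, and
\(\norm{\nabla f_i}\le G\) and \(f_i\ge\underline f\) on \(\R^n\), where
\(G\ge1\). We write \(\bar L=\sum_iL_i\) and \(\Delta=f(x_0)-\underline f\).
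\end{assumption}

\begin{definition}[Smoothing profile]
A profile is an even \(1\)-Lipschitz function \(\omega:\R\to\R\), nondecreasing
on \([0,\infty)\), with \(\omega(0)=1\) and \(\omega(r)\ge|r|\). For \(\tau>0\)
it generates
\[
\omega_\tau(r)=\tau\omega(r/\tau),\qquad
\psi_\tau(r)=\int_0^r\frac{u}{\omega_\tau(u)}\dd u,\qquad
\phi_\tau(r)=\frac{r+\psi_\tau(r)}2 .
\]
\end{definition}

The profile \(\sqrt{1+r^2}\) gives the hyperbolic smoothing of \([r]_+\), up to
an additive constant. Every profile satisfies
\begin{equation}
\max\{|r|,\tau\}\le\omega_\tau(r)\le|r|+\tau,
\label{eq:sandwich}
\end{equation}
so any two agree within a factor of two.

On \([0,\infty)\), the function \(\omega(u)-u\) is nonincreasing with values in
\([0,1]\). Hence
\[
\kappa(u):=1-\frac{u}{\omega(u)}=\frac{\omega(u)-u}{\omega(u)}
\]
is continuous and nonincreasing, with \(\kappa(0)=1\) and limit \(0\). In
particular, \(\psi_\tau\) is convex. For \(0<\xi\le1\), let \(u_\xi\) be the
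smallest \(u\ge0\) with \(\kappa(u)=\xi\), and define the \emph{width function}
\begin{equation}
\boxed{w(\xi):=\omega(u_\xi).}
\label{eq:width}
\end{equation}
Thus \(\tau w(\xi)\) is the scale of residual at which \(|\psi_\tau'|\) comes
within \(\xi\) of one. Since \(\xi w(\xi)=\omega(u_\xi)-u_\xi\),
\begin{equation}
w\text{ is nonincreasing},\qquad
\xi w(\xi)\text{ is nondecreasing},\qquad
1\le w(\xi)\le1/\xi .
\label{eq:w-mono}
\end{equation}

As in \cite{Bagirov,Zhao}, let \(z=(x,t)\), \(r_i=f_i(x)-t\), and
\[
F(z)=t+\sum_i[r_i]_+,\qquad \Phi_\tau(z)=t+\sum_i\phi_\tau(r_i).
\]
One has \(F(z)\ge f(x)\). The starting point \(z_0\) is required to satisfy
\(F(z_0)=f(x_0)\), which holds for \(t_0=f(x_0)\). Fix \(\delta>0\) and put
\[
q_i=(\nabla f_i(x),-1),\qquad \omega_i=\omega_\tau(r_i),\qquad
a_i=\phi_\tau'(r_i)=\frac12\Bigl(1+\frac{r_i}{\omega_i}\Bigr),\qquad
\hat L=\delta+\bar L .
\]
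The gradient, the metric and the decrement at \(z\) are
\begin{equation}
g=(0,1)+\sum_ia_iq_i,\qquad
P=\diag(\hat LI_n,\delta)+\frac12\sum_i\frac{q_iq_i^T}{\omega_i},\qquad
N=\norm g_{P^{-1}}.
\label{eq:P}
\end{equation}
Their values at an iterate \(z_k\) are denoted by \(g_k,P_k,N_k\). The first part
of the next lemma is \cite[Theorem~3.5]{Zhao} in the hyperbolic case, and the
argument is the same.

\begin{lemma}[Majorization and initial gap]
\label{lem:major}
Under Assumption~\ref{ass:data}, for all \(z\) and \(d=(d_x,d_t)\),
\begin{equation}
\Phi_\tau(z+d)\le\Phi_\tau(z)+g^Td+\tfrac12\norm d_P^2 .
\label{eq:major}
\end{equation}
Moreover,
\(\Phi_\tau(z_0)-\inf\Phi_\tau\le\Delta_\tau:=\Delta+\tfrac12m\tau\log m\).
\end{lemma}

\begin{proof}
The function \(u\mapsto\psi_\tau(\sqrt u)\) has the nonincreasing derivative
\(1/(2\omega_\tau(\sqrt u))\). Its tangent at \(u=r_i^2\) gives
\(\phi_\tau(r_i+v)\le\phi_\tau(r_i)+a_iv+v^2/(4\omega_i)\). The residual at
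\(z+d\) is at most \(r_i+q_i^Td+L_i\norm{d_x}^2/2\). Since
\(0\le\phi_\tau'\le1\), the corresponding term of \(\Phi_\tau(z+d)\) is at most
\(\phi_\tau(r_i+q_i^Td)+L_i\norm{d_x}^2/2\). Summation proves \eqref{eq:major}.

By \eqref{eq:sandwich},
\([r]_+-\frac\tau2\log(1+|r|/\tau)\le\phi_\tau(r)\le[r]_+\), so
\(\Phi_\tau(z_0)\le f(x_0)\). Shift the components and \(t\) so that
\(\underline f=0\). Then \(F\ge\max\{f,t\}\), and \(F\ge(m-1)|t|\) if \(t<0\).
Therefore \(|r_i|\le2F\), and
\[
\Phi_\tau\ge F-\frac{m\tau}2\log\Bigl(1+\frac{2F}\tau\Bigr)
\ge-\frac{m\tau}2\log m,
\]
where we used \(\log(1+u)\le\log m+u/m\).
\end{proof}

\begin{definition}[Admissible sequence]
Fix \(0<\sigma\le1/2\) and \(\Lambda\ge1\). A sequence \((z_k)_{k\ge0}\) is
admissible if, for all \(k\),
\begin{equation}
\boxed{
\Phi_\tau(z_{k+1})\le\Phi_\tau(z_k)-\sigma N_k^2,\qquad
\norm{z_{k+1}-z_k}_{P_k}\le\Lambda N_k .}
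\label{eq:admissible}
\end{equation}
\end{definition}

By \eqref{eq:major}, the \emph{basic iteration} \(z_{k+1}=z_k-P_k^{-1}g_k\) is
admissible for all such \(\sigma,\Lambda\).

\begin{proposition}[Admissibility of the three-term framework]
\label{prop:zhao}
Consider Algorithm~1 of \cite{Zhao}, without its stopping test, with parameters
\(\vartheta>1\) and \(c_1,\rho\in(0,1)\), applied to \eqref{eq:P} for any profile.
Let \(\Gamma_0=\vartheta^2/(\vartheta^2-1)\). For all curvature responses \(b_k\)
and all enhancements \(\mu_k\in[0,\mu_k^\star]\), its iterates are admissible
with
\[
\sigma=c_1\rho\min\{1,2(1-c_1)/\Gamma_0\},\qquad \Lambda=\sqrt{\Gamma_0}.
\]
\end{proposition}

\begin{proof}
By \cite[Theorem~4.3 and Corollary~5.3]{Zhao}, whose proofs use only that \(P_k\)
is positive definite, the direction satisfies \(-g_k^Td_k\ge N_k^2\) and
\(\norm{d_k}_{P_k}^2\le\Gamma_0N_k^2\). So does the restart direction
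\(-P_k^{-1}g_k\). The step length \(\alpha_k\) is the first of
\(1,\rho,\rho^2,\ldots\) with
\(\Phi_\tau(z_k+\alpha d_k)\le\Phi_\tau(z_k)+c_1\alpha g_k^Td_k\). By
\eqref{eq:major}, every \(\alpha\le2(1-c_1)/\Gamma_0\) passes this test. Hence
\(\sigma/c_1\le\alpha_k\le1\), which gives \eqref{eq:admissible}.
\end{proof}

\section{A multiplier certificate and the upper bound}
\label{sec:upper}

A test on \(\norm g\) treats the numbers \(a_i\) as multipliers, and passing from
\(N^2\) to \(\norm g^2\) costs a factor \(1/\tau\). We use instead the multipliers
of the weighted least-squares problem, as is done in affine scaling \cite{Dikin}.
They satisfy the stationarity equation up to \(O(N)\), but they may leave
\([0,1]\). The width function controls how far.

\begin{lemma}[Cost of an infeasible multiplier]
\label{lem:scalar}
Let \(r,v\in\R\), \(a=\phi_\tau'(r)\) and \(0<\xi\le1\). Then
\([r]_+-ar\le\tau/2\), and
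\begin{equation}
\dist(a+v,[0,1])\le\xi+\frac{\omega_\tau(r)v^2}{\tau\xi w(\xi)} .
\label{eq:scalar}
\end{equation}
\end{lemma}

\begin{proof}
Put \(u=|r|/\tau\). Then \(\min\{a,1-a\}=\kappa(u)/2\) and
\([r]_+-ar=|r|\kappa(u)/2\le\tau\omega(u)\kappa(u)/2\le\tau/2\).

Let \(\nu\) be the left side of \eqref{eq:scalar}. We may suppose \(\nu>\xi\), and
then \(|v|\ge\kappa(u)/2+\nu\). If \(u\ge u_\xi\), we have
\(\omega(u)\ge w(\xi)\) and \(v^2\ge\xi\nu\). If \(u<u_\xi\), we have
\(v^2\ge\kappa(u)\nu\) and \(\omega(u)\kappa(u)=\omega(u)-u\ge\xi w(\xi)\). In
both cases \(\omega_\tau(r)v^2\ge\tau\xi w(\xi)\nu\).
\end{proof}

\begin{theorem}[Multiplier certificate]
\label{thm:certificate}
Let Assumption~\ref{ass:data} hold and set \(H=\hat L^{1/2}+G\delta^{1/2}\). For
every \(z\) and \(0<\xi\le1\) there is \(\lambda\in\Sigma_m\) such that
\begin{equation}
\boxed{
\begin{aligned}
\Bigl\lVert\sum_i\lambda_i\nabla f_i(x)\Bigr\rVert
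&\le HN+2Gm\xi+\frac{GN^2}{\tau\xi w(\xi)},\\
\sum_i\lambda_i\bigl(f(x)-f_i(x)\bigr)&\le\frac{m\tau}2+\frac{N^2}{2\xi}.
\end{aligned}}
\label{eq:certificate}
\end{equation}
\end{theorem}

\begin{proof}
Let \(d=-P^{-1}g\), \(v_i=q_i^Td/(2\omega_i)\) and \(\hat a_i=a_i+v_i\). The
identities \(Pd=-g\) and \(N^2=\norm d_P^2\) read
\begin{equation}
\sum_i\hat a_i\nabla f_i=-\hat Ld_x,\qquad
\sum_i\hat a_i=1+\delta d_t,\qquad
N^2=\hat L\norm{d_x}^2+\delta d_t^2+2\sum_i\omega_iv_i^2 .
\label{eq:normal}
\end{equation}
Set \(\pi_i=a_i\) if \(|v_i|\le\xi\), and otherwise let \(\pi_i\) be the
projection of \(\hat a_i\) onto \([0,1]\). In both cases
\(|\pi_i-a_i|\le v_i^2/\xi\). Lemma~\ref{lem:scalar}, \eqref{eq:normal} and
\(|r_i|\le\omega_i\) give
\begin{equation}
\norm{\pi-\hat a}_1\le m\xi+\frac{N^2}{2\tau\xi w(\xi)},\qquad
\sum_i\bigl([r_i]_+-\pi_ir_i\bigr)\le\frac{m\tau}2+\frac{N^2}{2\xi}.
\label{eq:pi}
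\end{equation}

Choose \(j\) with \(f_j(x)=f(x)\), and let \(S=\sum_i\pi_i\). If \(S\le1\), obtain
\(\lambda\) from \(\pi\) by adding \(1-S\) to \(\pi_j\). If \(S>1\), keep
\(\pi_j\) and multiply the other entries by \((1-\pi_j)/(S-\pi_j)\). Then
\(\lambda\in\Sigma_m\), \(\lambda_j\ge\pi_j\), and \(\lambda_i\le\pi_i\) for
\(i\ne j\). Consequently
\[
\sum_i\lambda_i(f-f_i)=(1-\lambda_j)r_j-\sum_{i\ne j}\lambda_ir_i
\le(1-\pi_j)[r_j]_++\sum_{i\ne j}\pi_i[-r_i]_+
\le\sum_i\bigl([r_i]_+-\pi_ir_i\bigr),
\]
which proves the second inequality. Next,
\(\norm{\lambda-\pi}_1=|S-1|\le\norm{\pi-\hat a}_1+\delta|d_t|\), so
\[
\Bigl\lVert\sum_i\lambda_i\nabla f_i\Bigr\rVert
\le\hat L\norm{d_x}+G\delta|d_t|+2G\norm{\pi-\hat a}_1 .
\]
The first inequality now follows from \eqref{eq:normal} and \eqref{eq:pi}.
\end{proof}

\begin{corollary}[Upper complexity bound]
\label{cor:upper}
Let Assumption~\ref{ass:data} hold, \(0<\eps\le1\), \(0<\tau\le\eps/m\), and
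\(\xi=\eps/(12Gm)\). In every admissible sequence, the number of indices \(k\)
with \(\Psi(x_k)>\eps\) is at most
\begin{equation}
\boxed{
\frac{36\,Q\,\Delta_\tau}{\sigma\eps^2},\qquad
Q=H^2+Gm+\frac{2G^2m}{\tau w(\xi)} .}
\label{eq:upper}
\end{equation}
Here \(w(\xi)\ge w(\eps)\).
\end{corollary}

\begin{proof}
Suppose \(N_k^2\le\eps^2/(36Q)\). In \eqref{eq:certificate} we then have
\(m\tau/2\le\eps/2\), \(HN_k\le\eps/6\) and \(2Gm\xi=\eps/6\), and the two terms
containing \(N_k^2\) add up to \(6N_k^2(Q-H^2)/\eps\le\eps/6\). Thus
\(\Psi(x_k)\le\eps\). It remains to use \(\sigma\sum_kN_k^2\le\Delta_\tau\).
\end{proof}

\begin{remark}[Stopping test]
Both \(N_k\) and \(\lambda\) are computed from \(P_k^{-1}g_k\), which the methods
above already form. The certificate needs no additional linear solve.
\end{remark}

\section{A lower bound for every curvature response}
\label{sec:lower}

Let \(\cF_B\) be the class of problems, with their starting points, that satisfy
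Assumption~\ref{ass:data} with \(m,n,\Delta\le B\) and \(G=L_i=B\).

\begin{theorem}[Lower complexity bound]
\label{thm:lower}
There is \(B_0=B_0(\sigma,\Lambda)\) with the following property. For
\(B\ge B_0\) there is \(c=c(\sigma,\Lambda,\delta,B)>0\) such that, for every
profile and all \(\eps,\tau\in(0,1]\), some problem in \(\cF_B\) forces every
admissible sequence to satisfy
\begin{equation}
\boxed{
\dist\bigl(0,\co\{\nabla f_i(x_k):1\le i\le m\}\bigr)\ge2\eps
\quad\text{for}\quad
k\le\frac c{\eps^2}\Bigl(1+\frac1{\max\{\tau w(\eps),\eps\}}\Bigr).}
\label{eq:lower}
\end{equation}
In particular, \(\Psi(x_k)\ge2\eps\) for these \(k\).
\end{theorem}

The hard problem is a long winding valley, a familiar obstacle to descent
methods \cite{Jarre}. We surround it with inactive components at a small
distance \(W\). They have little effect on the gradient, but they add \(1/W\) to
the metric along the valley. The difficulty is that admissible steps can deviate
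widely from \(-P_k^{-1}g_k\), and might reach a point where the inactive gradients
cancel the active one. To exclude this, we use a closed curve whose velocity is
everywhere almost nonpositive in all coordinates.

\subsection{The valley}

Write \(x=(s,y)\in\R\times\R^M\).

\begin{lemma}[Valley coordinates]
\label{lem:valley}
For each integer \(M\ge4\) there are a smooth periodic unit-speed curve
\(\gamma:\R\to[-1,1]^M\) with \(\gamma(0)=0\), a radius \(R\in(0,1]\), and smooth
functions \(\theta\) and \(U\ge0\) on \(\cT=\{\norm{y-\gamma(s)}<R\}\) with the
following properties.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item The functions \(s-\theta\) and \(U\) vanish at the origin and are periodic
in \(s\), with the period of \(\gamma\).
\item \(\partial_s\theta=0\) and \(\norm{\nabla\theta}\le2\).
\item \(2U\le\norm{\nabla U}^2\le10U\) and
\(\max\{|s-\theta|,\norm{y-\gamma(s)}\}\le2\sqrt U\).
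\item At each point there are vectors \(p^0\) and \(p=(p_s,p_y)\) with
\[
\nabla\theta^Tp^0=1,\quad \nabla U^Tp^0=0,\quad
\norm{p-p^0}\le6/\sqrt M,\quad \norm p\le2,\quad p_y\le0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth partition of unity \(\chi_1,\ldots,\chi_M\) on \(\R/\mathbb Z\),
formed by translates of one bump, with at most two members nonzero at any point.
Each has integral \(1/M\), so the curve with coordinates
\(\int_0^u(1/M-\chi_j)\) is periodic and lies in \([-1,1]^M\). Its speed is at
least \(1/2-1/M\ge1/4\), and the positive part of its velocity has norm at most
\(M^{-1/2}\). Its arclength parametrization \(\gamma\) therefore satisfies
\(\norm{[\gamma']_+}\le4/\sqrt M\).

Choose \(R\le1\) with \(6R\max\norm{\gamma''}\le1\). For \((s,y)\in\cT\), the
function \(u\mapsto(y-\gamma(u))^T\gamma'(u)\) has modulus less than \(R\) at
\(u=s\) and derivative in \([-3/2,-1/2]\) on \(|u-s|\le2R\). It has a unique zero
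\(\theta\) in this interval, and the zero is interior. The equation does not
involve \(s\), so the implicit function theorem shows that \(\theta\) is smooth
with \(\nabla\theta=(0,\alpha\gamma'(\theta))\), where \(2/3\le\alpha\le2\).

Put \(\nu=y-\gamma(\theta)\), \(\zeta=s-\theta\) and
\(U=(\norm\nu^2+\zeta^2)/2\). Then (a) and (b) hold. Since
\(\nu\perp\gamma'(\theta)\),
\[
\nabla U=(\zeta,\ \nu-\alpha\zeta\gamma'(\theta)),\qquad
\norm{\nabla U}^2=\norm\nu^2+(1+\alpha^2)\zeta^2 .
\]
Together with \(\norm{y-\gamma(s)}\le\norm\nu+|\zeta|\), this gives (c). For (d),
take \(p^0=(1,\gamma'(\theta)/\alpha)\) and
\(p=p^0-(0,[\gamma'(\theta)]_+/\alpha)\).
\end{proof}

The constants are chosen in the following order. First,
\[
\beta=\Lambda/\sigma\ge2,\qquad K=31\beta,\qquad M=\lceil48K\rceil^2 .
\]
These fix the objects of Lemma~\ref{lem:valley} and, below, \(B_0\). Given
\(B\ge B_0\), we take \(C_0\) sufficiently large in terms of
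\(\sigma,\Lambda,\delta,B\), and set
\[
\eta=8\eps,\qquad W=C_0\max\{\tau w(\eps),\eps\}.
\]
Until the last paragraph of the proof of Theorem~\ref{thm:lower}, assume
\(W\le1/C_0\). Then
\begin{equation}
W,\ \tau/W,\ \eta/W\ \le\ 8/C_0 .
\label{eq:small}
\end{equation}
A reference to \eqref{eq:small} will mean that an inequality holds once \(C_0\) is
large. For \(C_0\ge M\), \eqref{eq:w-mono} gives
\(W\ge\tau w(\eps/M)\ge\tau u_{\eps/M}\), and hence
\begin{equation}
0\le\phi_\tau'(u)\le\frac\eta{2M}\qquad(u\le-W).
\label{eq:tail}
\end{equation}
This is the only place where the construction uses the tail of the profile.

Fix a smooth function \(\sat:\R\to[-3,3]\) with bounded derivatives that is the
identity on \([-2,2]\). Fix also a smooth function \(\chi\) of
\(\norm{y-\gamma(s)}^2\) that equals one when \(\norm{y-\gamma(s)}\le R/2\) and
zero when \(\norm{y-\gamma(s)}\ge3R/4\). Extend \(Z_1=(s-\theta)\chi\) and
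\(Z_2=U\chi\) by zero outside \(\cT\), and define
\begin{equation}
\begin{gathered}
h(x)=\sat(-\eta s)+\eta WZ_1(x/W)+W^2Z_2(x/W),\\
f_j=h+\sat(y_j)-4W\quad(1\le j\le M),\qquad f_{M+1}=f_{M+2}=h,\qquad z_0=0 .
\end{gathered}
\label{eq:instance}
\end{equation}
The functions \(Z_1,Z_2\) are smooth, periodic in \(s\), and zero for large
\(\norm y\). Since \(\eta\le W\le1\), the components and their first two
derivatives are bounded in terms of \(M\) alone. Also \(t_0=f(x_0)=0\). Thus the
problem is in \(\cF_B\) for all \(B\ge B_0\), with \(B_0\) depending only on \(M\).

From now on, \(\gamma,\theta,U\) denote the rescaled functions \(W\gamma(s/W)\),
\(W\theta(x/W)\), \(W^2U(x/W)\). Properties (a)--(d) are preserved. On
\[
\Omega=\{x:\norm{y-\gamma(s)}<RW/2,\ |\eta s|<2\}
\]
we have \(h=-\eta\theta+U\) and \(|y_j|\le2W\). With \(r=h(x)-t\), the first \(M\)
residuals are \(r_j=r+y_j-4W\). The identity \(2\phi_\tau(r)=r+\psi_\tau(r)\) gives
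\begin{equation}
\Phi_\tau=V+\ell,\qquad V=U+\psi_\tau(r)\ge0,\qquad
\ell=-\eta\theta+\sum_{j=1}^M\phi_\tau(r_j).
\label{eq:split}
\end{equation}
We will show that the iterates remain for a long time in
\[
\cR=\{z:x\in\Omega,\ |\eta s|\le1,\ V(z)\le K^2\eta^2\}.
\]

\subsection{Estimates in the valley}

\begin{lemma}[Absence of critical points]
\label{lem:nocrit}
If \(z\in\cR\), every convex combination of the vectors \(\nabla f_i(x)\) has norm
at least \(2\eps\).
\end{lemma}

\begin{proof}
By (b) and (c), \(\norm{\nabla h}\le2\eta+\sqrt{10}K\eta\le4K\eta\). The vectors in
(d) satisfy \(\nabla h^Tp^0=-\eta\) and \(p_y\le0\). Hence, for every \(i\),
\[
\nabla f_i^Tp\le\nabla h^Tp\le-\eta+24K\eta/\sqrt M\le-\eta/2 .
\]
Since \(\norm p\le2\) and \(\eta=8\eps\), the claim follows.
\end{proof}

\begin{lemma}[One admissible step]
\label{lem:step}
If \(z\in\cR\), then
\begin{equation}
N\ge\sqrt W\bigl(\sqrt{V(z)}-12\eta\bigr).
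\label{eq:PL}
\end{equation}
If also \(\norm d_P\le\Lambda N\), then \(x+d_x\in\Omega\) and
\begin{equation}
|\theta(x+d_x)-\theta(x)|\le10\Lambda\sqrt W\,N,\qquad
|\ell(z+d)-\ell(z)|\le12\Lambda\eta\sqrt W\,N+\frac\sigma2N^2 .
\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
\emph{The metric.}
Let \(\omega_0=\omega_\tau(r)\). Monotonicity of \(\omega_\tau\) and of
\(\psi_\tau'\) on \([0,\infty)\) gives
\begin{equation}
\frac{r^2}{2\omega_0}\le\psi_\tau(r)\le\frac{r^2}{\omega_0}.
\label{eq:psi-two}
\end{equation}
If \(|r|\ge\tau\), then \(\omega_0\le2|r|\), so \(|r|\le4K^2\eta^2\). In all cases,
by \eqref{eq:small},
\[
|r|\le\omega_0\le2\max\{\tau,4K^2\eta^2\}\le W/(2M).
\]
It follows that \(-13W/2\le r_j\le-3W/2\) and \(W\le\omega_j\le7W\) for
\(1\le j\le M\). Let \(q=(\nabla h,-1)\). For any \(d=(d_s,d_y,d_t)\) we have
\(q_j^Td=q^Td+(d_y)_j\) and
\[
\norm d_P^2=\hat L\norm{d_x}^2+\delta d_t^2+\frac{(q^Td)^2}{\omega_0}
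+\frac12\sum_{j=1}^M\frac{(q_j^Td)^2}{\omega_j}.
\]
Thus \(\sum_{j\le M}(q_j^Td)^2\le14W\norm d_P^2\) and
\(M(q^Td)^2\le W\norm d_P^2\). Since also \(\hat L\ge B\ge1\),
\begin{equation}
|q_j^Td|\le4\sqrt W\norm d_P,\qquad
\norm{d_y}\le5\sqrt W\norm d_P,\qquad
B\norm{d_x}^2\le\norm d_P^2 .
\label{eq:slow}
\end{equation}

\emph{The decrement.}
Property (b), \eqref{eq:tail} and \eqref{eq:slow} yield
\(\norm{\nabla\ell}_{P^{-1}}\le12\eta\sqrt W\). We test
\(\nabla V=(\nabla U,0)+(r/\omega_0)q\) on two vectors. For
\(d=(\nabla U,\nabla h^T\nabla U)\) we have \(q^Td=0\) and, by \eqref{eq:small},
\[
\norm d_P^2\le\Bigl(\hat L+\delta B^2+\frac1{2W}\Bigr)\norm{\nabla U}^2
\le\frac{\norm{\nabla U}^2}W .
\]
Hence \(\norm{\nabla V}_{P^{-1}}^2\ge W\norm{\nabla U}^2\ge2WU\). For \(d=(0,-1)\)
we have \(q^Td=1\) and
\(\norm d_P^2\le\delta+1/\omega_0+M/(2W)\le2/\omega_0\). Hence
\(\norm{\nabla V}_{P^{-1}}^2\ge r^2/(2\omega_0)\ge\psi_\tau(r)/2\ge2W\psi_\tau(r)\).
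The average of the two bounds is \(\norm{\nabla V}_{P^{-1}}^2\ge WV\), which proves
\eqref{eq:PL}. In the other direction, (c) and \eqref{eq:psi-two} give
\[
\norm{\nabla V}_{P^{-1}}\le\norm{\nabla U}+|r|/\sqrt{\omega_0}\le5\sqrt V,
\qquad\text{so}\qquad N\le6K\eta .
\]

\emph{The step.}
Now let \(\norm d_P\le\Lambda N\), so that \(\norm{d_x}\le\norm d_P\le6\Lambda K\eta\).
On the segment from \(x\) to \(x+d_x\), property (c) and \eqref{eq:small} give
\[
\norm{y-\gamma(s)}\le2K\eta+12\Lambda K\eta<RW/2,\qquad
|\eta s|\le1+6\Lambda K\eta^2<2 .
\]
The segment therefore lies in \(\Omega\). By (b), \(\theta\) changes by at most
\(2\norm{d_y}\le10\sqrt W\norm d_P\). Each \(r_j\) changes by at most
\(4\sqrt W\norm d_P+\norm d_P^2/2\). This is at most \(W/2\) by \eqref{eq:small}, so
\eqref{eq:tail} applies between the old and new residuals. Consequently
\[
|\ell(z+d)-\ell(z)|\le12\eta\sqrt W\norm d_P+\frac\eta4\norm d_P^2 .
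\]
Finally, \(\eta\Lambda^2\le2\sigma\) by \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an admissible sequence for \eqref{eq:instance}, and put \(V_k=V(z_k)\) and
\(\bar N=24\beta\eta\sqrt W\). We prove by induction that
\begin{equation}
z_k\in\cR\qquad\text{for}\qquad k\le\frac1{480\Lambda\beta\eta^2W}.
\label{eq:trap}
\end{equation}
This holds for \(k=0\), where \(V_0=\theta(x_0)=0\). Suppose that
\(z_0,\ldots,z_{k-1}\in\cR\). Then \(x_k\in\Omega\), and \eqref{eq:admissible},
\eqref{eq:split} and \eqref{eq:step} give
\begin{equation}
V_{i+1}-V_i\le\frac\sigma2N_i(\bar N-N_i)\qquad(i<k).
\label{eq:drift}
\end{equation}
If \(N_{k-1}\ge\bar N\), then \(V_k\le V_{k-1}\le K^2\eta^2\). Otherwise
\eqref{eq:PL} gives \(\sqrt{V_{k-1}}\le(24\beta+12)\eta\le30\beta\eta\), and
\[
V_k\le900\beta^2\eta^2+\sigma\bar N^2/8\le936\beta^2\eta^2\le K^2\eta^2 .
\]
Summing \eqref{eq:drift} and using \(V_k\ge0=V_0\), we find
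\(\sum_{i<k}N_i^2\le\bar N\sum_{i<k}N_i\). By the Cauchy--Schwarz inequality,
\(\sum_{i<k}N_i\le k\bar N\). Therefore \eqref{eq:step}, (c) and \eqref{eq:small}
give
\[
|\eta s_k|\le\eta|\theta(x_k)|+2K\eta^2
\le240\Lambda\beta\eta^2Wk+\tfrac12\le1 .
\]
This proves \eqref{eq:trap}. With Lemma~\ref{lem:nocrit}, it proves
\eqref{eq:lower} when \(W\le1/C_0\).

If \(W>1/C_0\), a bound of order \(\eps^{-2}\) suffices. Take \(n=1\),
\(f_1=f_2=\sat(-2\eps x)\) and \(z_0=0\). Then \(\Phi_\tau(z_0)=0\) and
\(\Phi_\tau\ge f_1\ge-3\), so \(\sigma\sum_iN_i^2\le3\) and
\(|x_k|\le\Lambda\sum_{i<k}N_i\le\Lambda\sqrt{3k/\sigma}\). For
\(k\le\sigma/(3\Lambda^2\eps^2)\) we have \(|2\eps x_k|\le2\), and both derivatives
equal \(-2\eps\).
\end{proof}

\section{Exact complexity and smoothing instances}
\label{sec:exact}

It remains to rule out a gain from large \(\tau\). Here and in
Section~\ref{sec:small}, \(B_0\) is enlarged by an absolute constant if necessary.

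\begin{lemma}[Smoothing bias]
\label{lem:bias}
For every profile and \(0<\tau\le1\), there is a problem in \(\cF_B\) on which every
admissible sequence has \(\Psi(x_k)\ge\tau/4\) for all \(k\).
\end{lemma}

\begin{proof}
Let \(u=u_{1/2}=w(1/2)/2\in[1/2,1]\). Take \(f_1=\sat(x)\),
\(f_2=f_3=-\sat(x)-\tau u\) and \(z_0=0\). Then \((a_1,a_2,a_3)=(1/2,1/4,1/4)\), so
\(g_0=0\) and the sequence is constant. Moreover,
\(\Psi(0)=-\min_{|p|\le1}\max\{p,-p-\tau u\}=\tau u/2\).
\end{proof}

For a sequence \((z_k)\), let \(k_\eps=\inf\{k:\Psi(x_k)\le\eps\}\). Define
\[
\cI^-(\eps)=\inf_{0<\tau\le1}\ \sup_{\cF_B}\ \inf_{(z_k)}k_\eps,\qquad
\cI^+(\eps)=\inf_{0<\tau\le1}\ \sup_{\cF_B}\ \sup_{(z_k)}k_\eps,
\]
where \((z_k)\) ranges over the admissible sequences. In \(\cI^-\) the steps are
chosen as favorably as possible after the problem is known. The worst-case
complexity of any method with admissible iterates, at its best \(\tau\), lies
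between \(\cI^-\) and \(\cI^+\).

\begin{theorem}[Exact order of complexity]
\label{thm:main}
Let \(B\ge B_0\). There are \(c,C>0\), depending only on
\(\sigma,\Lambda,\delta,B\), such that for every profile and \(0<\eps\le1\),
\begin{equation}
\boxed{
\frac c{\eps^3w(\eps)}\le\cI^-(\eps)\le\cI^+(\eps)\le\frac C{\eps^3w(\eps)} .}
\label{eq:main}
\end{equation}
The upper bound holds with \(\tau=\eps/B\).
\end{theorem}

\begin{proof}
Corollary~\ref{cor:upper} with \(\tau=\eps/B\), together with \(\eps w(\eps)\le1\),
gives the upper bound. If \(\tau>4\eps\), Lemma~\ref{lem:bias} gives a problem with
\(k_\eps=\infty\). If \(\tau\le4\eps\), then
\(\max\{\tau w(\eps),\eps\}\le4\eps w(\eps)\), and Theorem~\ref{thm:lower} applies.
\end{proof}

Solving \(u/\omega(u)=1-\xi\) for the four weights of the introduction gives the
following table. Each order applies to the basic iteration and, by
Proposition~\ref{prop:zhao}, to every instance of the three-term framework.
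\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Smoothing & \(\omega_\tau(r)\) & \(w(\xi)\) & Iterations as \(\eps\downarrow0\)\\
\midrule
Huber & \(\max\{|r|,\tau\}\) & \(1\) & \(\Theta(\eps^{-3})\)\\
Softplus & \(r\coth(r/\tau)\) & \(\log(2/\xi-1)/(2-2\xi)\)
 & \(\Theta(\eps^{-3}/\log(1/\eps))\)\\
Hyperbolic & \(\sqrt{r^2+\tau^2}\) & \((2\xi-\xi^2)^{-1/2}\) & \(\Theta(\eps^{-5/2})\)\\
Fair & \(|r|+\tau\) & \(1/\xi\) & \(\Theta(\eps^{-2})\)\\
\bottomrule
\end{tabular}
\end{center}
For \(p\ge1\), the profile \((1+|r|^p)^{1/p}\) has \(w(\xi)=(1-(1-\xi)^p)^{-1/p}\)
and complexity \(\Theta(\eps^{-3+1/p})\). Every exponent between two and three
therefore occurs.

\begin{corollary}[Characterization of the optimal smoothings]
\label{cor:optimal}
For every profile, the following limits exist and are equal:
\[
\lim_{\xi\downarrow0}\xi w(\xi)
=\lim_{u\to\infty}\bigl(\omega(u)-u\bigr)
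=\lim_{u\to\infty}\frac{u-\psi_1(u)}{\log u}.
\]
If their value is positive, then \(\cI^\pm(\eps)=\Theta(\eps^{-2})\). Otherwise
\(\eps^2\cI^-(\eps)\to\infty\). The second alternative holds whenever
\(\sup_r|\phi_\tau(r)-[r]_+|<\infty\).
\end{corollary}

\begin{proof}
The middle limit exists by monotonicity. If \(\kappa>0\) everywhere, then
\(u_\xi\to\infty\), and \(\xi w(\xi)=\omega(u_\xi)-u_\xi\) has the same limit. If
\(\kappa\) has a zero, then \(w\) is bounded and both limits vanish. The last
equality follows from \(u-\psi_1(u)=\int_0^u(\omega(v)-v)/\omega(v)\dd v\) and
\(\omega(v)/v\to1\). The remaining statements follow from \eqref{eq:main} and
\([r]_+-\phi_\tau(r)=(|r|-\psi_\tau(r))/2\).
\end{proof}

\begin{remark}[An optimal method]
For the Fair profile,
\(\phi_\tau(r)=[r]_+-\frac\tau2\log(1+|r|/\tau)\). With \(\tau=\eps/m\) one has
\(\tau w(\xi)=12G\) in \eqref{eq:upper}. The basic iteration then reaches
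\(\Psi\le\eps\) within
\[
\bigl(72H^2+84Gm\bigr)\bigl(\Delta+\tfrac12\eps\log m\bigr)\,\eps^{-2}
\]
steps, each consisting of one linear solve and no line search. The conjugate of
\(\psi_\tau\) is \(-\tau(|v|+\log(1-|v|))\), a logarithmic barrier for the
multipliers. This connects the bound with those for barrier methods \cite{HLY}.
\end{remark}

Analyses based on proximal steps \cite{DP} correspond to a complementarity error
of order \(\eps^2\). The Fair profile is also the best one for that criterion.

\begin{corollary}[Quadratic complementarity tolerance]
Let \(\eps\le1/2\), and replace the test \(\Psi(x)\le\eps\) by the existence of
\(\lambda\in\Sigma_m\) with \(\norm{\sum_i\lambda_i\nabla f_i(x)}\le\eps\) and
\(\sum_i\lambda_i(f(x)-f_i(x))\le\eps^2\). Then \(\cI^-(\eps)\ge c\eps^{-3}\) for
every profile, and \(\cI^+(\eps)\le C\eps^{-3}\) for the Fair profile.
\end{corollary}

\begin{proof}
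For the Fair profile, take \(\tau=\eps^2/B\) and \(\xi=\eps/(4Gm)\). Since
\(\xi w(\xi)=1\), \eqref{eq:certificate} gives both inequalities as soon as \(N_k^2\)
is below a small multiple of \(\eps^3\). Now use \(\sigma\sum_kN_k^2\le\Delta_\tau\).

For the problem in Lemma~\ref{lem:bias}, the first inequality forces
\(\lambda_2+\lambda_3\ge1/4\), so the second fails if \(\tau>8\eps^2\). If
\(\tau\le8\eps^2\), then \(\tau w(\eps)\le8\eps\), and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Small smoothing parameters}
\label{sec:small}

The bound \eqref{eq:lower} stops growing once \(\tau w(\eps)<\eps\). This leaves
room for a \(\tau\)-uniform iteration bound, which \cite[Remark~7.5]{Zhao} neither
claims nor excludes. We exclude it for the default secant response
\(b_k=g_k-g_{k-1}\). Recall that the algorithm restarts with \(-P_k^{-1}g_k\) when
\(b_k=0\). The example prescribes data at the iterates and then interpolates, in
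the manner of \cite{CGT10}.

\begin{proposition}[No smoothing-parameter-uniform complexity]
\label{prop:small}
Let \(B\ge B_0\). There is \(c=c(\delta,B,c_1)>0\) such that, whenever
\(0<\eps\le1\) and \(\tau w(\eps)\le c\), some problem in \(\cF_B\) with \(m=n=2\) has
the following property. The basic iteration and the secant instance of
\cite[Algorithm~1]{Zhao} both satisfy
\[
\Psi(x_k)\ge2\eps,\qquad \norm{g_k}\ge3\eps
\qquad\text{for}\qquad k\le\frac c{\eps\tau w(\eps)} .
\]
\end{proposition}

\begin{proof}
Write \(z=(s,y,t)\), and set
\[
W=\tau w(\eps),\qquad \varsigma=5\hat L\sqrt{\eps W},\qquad
q=(-\varsigma,-1-2\eps,-1),\qquad e=(0,1,0).
\]
We arrange that \(r_{1,2}=\pm\tau u_\eps\) and \(q_{1,2}=q\pm e\) at every iterate.
These data give \(\partial_yf_{1,2}\le-2\eps\), and hence \(\Psi\ge2\eps\). They also
give
\[
g=(-\varsigma,-3\eps,0),\qquad
P=\diag(\hat L,\hat L,\delta)+(qq^T+ee^T)/W .
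\]
The vector \(d=-P^{-1}g\) solves
\[
\hat Ld_s=\varsigma(1+\delta d_t),\qquad
(\hat L+W^{-1})d_y=3\eps+(1+2\eps)\delta d_t,\qquad
q^Td=\delta Wd_t .
\]
The last equation reads \(-(1+\delta W)d_t=\varsigma d_s+(1+2\eps)d_y\).
Substituting the first two gives \(0<-d_t\le(25\hat L+9)\eps W\). Thus, uniformly
in \(\eps\) as \(W\to0\),
\[
d_s=5\sqrt{\eps W}\,(1+O(W)),\qquad d_y=3\eps W(1+O(W)),\qquad q^Td=O(\eps W^2).
\]

The function \(Z(u)=u-\sin(2\pi u)/(2\pi)\) satisfies \(Z(k)=k\) and \(Z'(k)=0\) at
the integers. Define
\[
h=-\varsigma s-(1+2\eps)y-(q^Td)Z(s/d_s),\qquad
v=\tau u_\eps+y-d_yZ(s/d_s),\qquad f_{1,2}=\sat(h\pm v),
\]
and \(z_0=0\). For small \(W\), the gradients of \(h\pm v\) have norm at most \(5\),
and their Hessians have norm at most \(2\pi(|d_y|+|q^Td|)/d_s^2\le1\). Also
\(F(z_0)=f(x_0)=\tau u_\eps\le W\le1\). Hence the problem is in \(\cF_B\).

For integers \(0\le k\le1/|d_t|\), the point \(kd\) has \(h=t\) and
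\(v=\tau u_\eps\), and carries exactly the prescribed data. The gradient \(g\) is
the same at all these points, so the secant response vanishes and the direction
is always \(d\). A unit step decreases \(\Phi_\tau\) by
\[
-d_t\ge\frac{\varsigma d_s+3\eps d_y}{1+\delta W}=\frac{-g^Td}{1+\delta W}
\ge-c_1g^Td
\]
when \(W\) is small, so it is accepted. Both methods therefore generate
\(z_k=kd\) for \(k\le1/|d_t|\).
\end{proof}

Together with Corollary~\ref{cor:upper}, this shows that both methods have
worst-case complexity \(\Theta(1/\tau)\) as \(\tau\downarrow0\) with \(\eps\) fixed.

\section{Conclusion}

For majorization-preconditioned minimax methods, the relevant smoothing scale is
\(\tau w(\eps)\), which depends on the tail of the smoothing function. The
hyperbolic three-term framework has complexity \(\Theta(\eps^{-5/2})\) for every
curvature response, and the Fair weights reduce this to \(\Theta(\eps^{-2})\) at
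the same cost per iteration. The lower bounds concern a fixed smoothing parameter
and steps that satisfy \eqref{eq:admissible}. They do not cover unbounded step
extrapolation or adaptive changes of \(\tau\), and their constants have not been
optimized. The exact joint dependence on \(\tau\) and \(\eps\) remains open when
\(\tau w(\eps)\ll\eps\).

\end{document}
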